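# The Last Iterate in Corruption-Robust Convex Optimization and the Price of Unknown Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz convex minimization in $\mathbb R^d$ from subgradients whose errors are adversarial and sum to at most $C$. The density algorithm of Paes Leme, Podimata and Schneider does not know $C$, and the best of its first $t$ queries has error $\tilde O((1+C)/t)$. We determine how much of this guarantee can hold for the *latest* query.

When $C$ is known, the optimal last-iterate rate is $((1+C)/t)^{b_d}$ up to lower-order factors, where $b_1=1$, $b_2=2/3$ and $b_d=1/2$ for $d\ge3$. When $C$ is unknown, error $\tilde O((1+C)^at^{-b})$ is attainable if and only if $b\le b_d$, $a\ge b$ and $2a(1-b)\ge b$. Ignorance of $C$, which is free for regret, therefore has a polynomial price for the last iterate. Even on the line, a guarantee of the form $A(C)/t$ forces $A(C)\ge e^{\Omega(\sqrt C)}$. The lower bounds hold for all randomized algorithms, and the matching algorithms are deterministic.

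## 1 Introduction

In Corruption-Robust Convex Optimization (CRoCO), a learner repeatedly picks a point $x_t$, pays the error $f(x_t)-\min f$ of a fixed convex function, and sees only an inexact subgradient. An adversary spreads a total inexactness of $C$ over the rounds. Paes Leme et al. (2022) introduced the model to solve contextual search with corruptions. They obtained regret $O(C+d\log T)$ with no knowledge of $C$. Writing $\bar C=1+C$, the best of the first $t$ queries thus has error $\tilde O(\bar C/t)$, and so does their average.

They also point out a weakness of cutting-plane methods: some query is good, but the current one need not be. A regret bound has the same weakness, since it allows an arbitrarily late query to have constant error. This matters when every query is a deployed decision, such as a vector of prices. Can the $\bar C/t$ guarantee be strengthened to hold for every query?

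We show that it cannot, and we find all the polynomial rates that can. Table 1 lists some special cases.

| | Best iterate | Last iterate, $d=1$ | Last iterate, $d=2$ | Last iterate, $d\ge3$ |
|---|---|---|---|---|
| $C$ known | $\bar C/t$ | $\bar C/t$ | $(\bar C/t)^{2/3}$ | $(\bar C/t)^{1/2}$ |
| $C$ unknown, bound a power of $\bar C/t$ | $\bar C/t$ | $(\bar C/t)^{1/2}$ | $(\bar C/t)^{1/2}$ | $(\bar C/t)^{1/2}$ |
| $C$ unknown, bound linear in $\bar C$ | $\bar C/t$ | $\bar C/t^{2/3}$ | $\bar C/t^{2/3}$ | $\bar C/t^{1/2}$ |

*Table 1: Optimal polynomial rates for CRoCO. The last three columns are new.*

### 1.1 The Attainable Last-Iterate Rates

Call a pair $(a,b)$, with $a\ge0$ and $b>0$, *attainable* if a learner can keep the error of $x_t$ below $\tilde O(\bar C^at^{-b})$ for all $t$. Section 2 gives the formal definition.

**Theorem 1.1.** *Let $b_d=\max\{1/2,\ 2/(d+1)\}$.*

1. *With known $C$, the pair $(a,b)$ is attainable if and only if $b\le b_d$ and $a\ge b$.*
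2. *With unknown $C$, it is attainable if and only if, in addition, $2a(1-b)\ge b$.*

*The algorithms are deterministic and do not know the horizon. The lower bounds hold even for randomized algorithms that know the horizon $T$ and may lose a factor $T^{o(1)}$.*

Two further consequences of the lower bounds are worth recording.

- For $d\ge3$ and any $C>0$, however small, no last-iterate guarantee is square-summable (Corollary 3.4).
- In any dimension, an algorithm that guarantees $A(C)/t$ for all $C$ has $A(C)\ge e^{\Omega(\sqrt C)}$ (Corollary 3.5). If $C$ is known and $d=1$, then $\tilde O(\bar C/t)$ is possible.

### 1.2 Overview of Results and Techniques

The lower bounds, in Section 3, rest on a speed limit. Suppose the learner follows a faint slope into new territory, moving $\eta$ per round. The adversary can conceal a steep wall until the learner has climbed to height $h$, at a cost of about $h^2/\eta$. So a learner with guarantee $(\rho_t)$ can travel only about $\sum_{t>n}\rho_t^2/C$ after round $n$.

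The learner's only defense is to inspect the territory in advance. For $d\ge3$ there are too many directions to inspect.

When $C$ is unknown, the defense is limited in every dimension. The adversary first imitates an exponentially flat *decoy* function. A learner with regret $R$ on the decoy stays where its gradients are tiny, so $n$ rounds of imitation cost only $O(1+R\log n)$. Good performance without corruption is exactly what makes this attack cheap.

The algorithms, in Sections 4 and 5, are cutting-plane methods that never jump to the centroid. They approach it with a *probe*, which either reaches it or returns a cut. In dimensions one and two we also maintain a polytope of inspected points and confine the probes to a neighborhood of it. The neighborhood widens only when the feedback proves that $C$ is large enough to pay for the added risk.

### 1.3 Related Work

**Optimization with Corruptions.** Corruption budgets were introduced for bandits by Lykouris et al. (2018) and for contextual search by Krishnamurthy et al. (2023). Cai et al. (2026) removed the $\log T$ from the regret of Paes Leme et al. (2022). Theorem 1 of Sakaue (2026) implies regret $O(\sqrt d+C)$ with unknown $C$. Devolder et al. (2014) and Gösgens and Van Parys (2025) bound the error of a method's output under other models of inexactness. These works do not address the best guarantee that can hold at every query.

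In corrupted linear bandits, low uncorrupted regret is known to make an algorithm cheap to attack (Bogunovic et al. 2021, He et al. 2022). Our decoy borrows this idea. In CRoCO such an attack cannot spoil the regret, and its effect appears only in the last iterate.

**Last-Iterate Convergence.** The last iterate of the subgradient method has been studied extensively (Shamir and Zhang 2013, Beretta et al. 2026). Anytime lower bounds for preset step sizes play a nearly flat function against one that punishes overshooting (Kornowski and Shamir 2026, Tsai et al. 2026). We use the same dilemma against arbitrary adaptive algorithms. Our success criterion is the uniform last-iterate guarantee of Liu et al. (2024). Fiegel et al. (2026) separate last and average iterates in games with bandit feedback.

**Tools.** Querying a running average is due to Nesterov and Shikhman (2015) and Cutkosky (2019). Freezing it over a batch resembles the gradient sliding of Lan (2016). Lemma 4.4 uses the accuracy certificates of Nemirovski et al. (2010). Lemma 5.2 adapts the polytope approximation of Dudley (1974) and Bronshteyn and Ivanov (1975).

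## 2 Model & Preliminaries

### 2.1 Setting

Let $\mathsf B$ be the Euclidean unit ball of $\mathbb R^d$. Let $f:\mathsf B\to\mathbb R$ be convex and $1$-Lipschitz, with a minimizer $x^\star$. The *error* of a point is $\Delta(x)=f(x)-f(x^\star)\in[0,2]$.

**Protocol.** In round $t$ the learner queries $x_t\in\mathsf B$. It receives a *report* $g_t$ with $\|g_t\|\le1$ and
$$f(y)\ \ge\ f(x_t)+\langle g_t,y-x_t\rangle-e_t\qquad\text{for all }y\in\mathsf B.\tag{1}$$
The corruptions $e_t\ge0$ are hidden and may be chosen adaptively. The oracle is *$C$-corrupted* if $\sum_te_t\le C$.

**Definition 2.1 (Last-Iterate Guarantee).** Let $T\le\infty$. An algorithm *meets* $(\rho_t)_{t\le T}$ *at budget* $C$ if, for every $f$ and every $C$-corrupted oracle,
$$\mathbb P\big[\Delta(x_t)\le\rho_t\text{ for all }t\le T\big]\ge 3/4.$$
The pair $(a,b)$ is *attainable with known $C$* if, for each $C\ge0$, some algorithm meets $\rho_t=\tilde O(\bar C^at^{-b})$ at budget $C$ with $T=\infty$. It is *attainable with unknown $C$* if a single algorithm does so for all $C$.

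For a deterministic algorithm, this says that $\rho_t$ bounds the worst-case error of the $t$-th query. The notation $\tilde O$ hides powers of $\log(2t)$ and constants that may depend on $d,a,b$, but not on $C$ or $f$.

### 2.2 Centroid Cuts

A sequence of *centroid cuts* starts from $P_1=\mathsf B$. Step $i$ takes the centroid $w_i$ of $P_i$ and a normal $G_i\neq0$, and sets $P_{i+1}=\{y\in P_i:\langle G_i,y-w_i\rangle\le0\}$.

**Lemma 2.2.** *Let $\lambda\in(0,1)$. After $\lceil3d\ln(1/\lambda)\rceil$ centroid cuts, for every $y\in\mathsf B$ there are a point $y'\in\mathsf B$ and a step $i$ with $\|y'-y\|\le2\lambda$ and $\langle G_i,y'-w_i\rangle>0$.*

**Proof.** A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum 1960). The final body therefore has volume below $\lambda^d\,\mathrm{Vol}(\mathsf B)$, and cannot contain $y+\lambda(\mathsf B-y)$. ∎

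## 3 Lower Bounds

The section has two main results. The first applies even when $C$ is known.

**Theorem 3.1 (Cost of Inspection).** *Let $C\in(0,1]$, $\delta\in(0,1/2]$ and $1\le n<T<\infty$. If an algorithm meets $(\rho_t)_{t\le T}$ at budget $C$, then*
$$\frac{3C\delta}{8}\ \le\ K_d\,\delta^{(d-1)/2}\sum_{t\le n}\min\{\rho_t,\delta\}^2+\sum_{n<t\le T}\rho_t^2+4n\rho_T,$$
*where $K_d$ depends only on $d$.*

The second concerns one algorithm at two budgets.

**Theorem 3.2 (Regret Against Last Iterate).** *Let $d\ge1$ and $3\le n<T<\infty$. Suppose that on every uncorrupted instance an algorithm has $\sum_{t\le n}\Delta(x_t)\le R$ with probability at least $3/4$. If it also meets $(\rho_t)_{t\le T}$ at a budget $C\ge10+6R\ln n$, then*
$$\frac2C\sum_{n<t\le T}\rho_t^2+2n\rho_T\ \ge\ \frac14 .$$

### 3.1 Hidden Walls

Fix a unit vector $v$ and a slope $\mu\in(0,1]$, and write $h(x)=\langle v,x\rangle$. For a wall position $s\in(0,1)$, let
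$$f_s(x)=\max\{\mu(s-h(x)),\ h(x)-s\}.$$
This function is convex and $1$-Lipschitz, with minimum $0$.

A *script* is a rule for answering queries that does not depend on $s$ and reports $-\mu v$ in every round $t>n$. The oracle $\mathcal O_s$ follows the script until the first round in which doing so would take its total corruption for $f_s$ above $C$. From that round on, it reports true subgradients. By construction it is $C$-corrupted.

Fix the learner's random seed, and let $x_t,g_t$ be the run in which the script is followed forever. This run does not depend on $s$. Put $h_t=h(x_t)$, and let $e_t(s)$ be the least corruption that makes (1) hold for $f_s$. Then
$$e_t(s)\le2\mu+(h_t-s)_++2\|g_t\|\quad(t\le n),\qquad e_t(s)\le2(h_t-s)_+\quad(t>n).\tag{2}$$
The first bound holds because $f_s\ge0$ gives $e_t(s)\le f_s(x_t)+2\|g_t\|$. The second holds because $f_s(y)\ge\mu(s-h(y))$ gives
$$e_t(s)\le f_s(x_t)-\mu(s-h_t)=(1+\mu)(h_t-s)_+.$$

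Define the *permitted overshoot*
$$o_t(s)=(h_t-s)\cdot\mathbb 1\{0<h_t-s\le\rho_t\},\qquad\text{so that}\qquad\int o_t(s)\,ds\le\rho_t^2/2 .$$

**Lemma 3.3.** *Suppose that, with this seed, the learner has error at most $\rho_t$ in every round $t\le T$ against $(f_s,\mathcal O_s)$. Then one of the following holds:*

1. *$|h_T-s|\le\rho_T/\mu$;*
2. *for some $\tau\le T$, we have $\sum_{t\le\tau}e_t(s)>C$, and $(h_t-s)_+=o_t(s)$ for all $t\le\tau$.*

**Proof.** If $\mathcal O_s$ follows the script through round $T$, then $\mu|h_T-s|\le f_s(x_T)\le\rho_T$. Otherwise, let $\tau$ be the round in which it leaves the script. The actual queries up to and including round $\tau$ are the scripted ones. Hence $h_t-s\le f_s(x_t)\le\rho_t$ for $t\le\tau$. ∎

**Proof of Theorem 3.1.** Choose unit vectors $v_1,\dots,v_N$ at pairwise distance at least $2\sqrt{2\delta}$. A maximal such family has $1/N\le K_d\,\delta^{(d-1)/2}$. A point $x\in\mathsf B$ with $\langle v_i,x\rangle>1-\delta$ satisfies $\|x-v_i\|^2<2\delta$, so these $N$ caps are disjoint.

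Let $\mu=C/(4n)$. Script $i$ reports $0$ in the first $n$ rounds and $-\mu v_i$ afterwards. By (2), case 2 of Lemma 3.3 implies $\sum_{t\le T}o_t(s)>C/4$. Also,
$$\int_{1-\delta}^1o_t(s)\,ds\le\tfrac12\min\{\rho_t,\delta\}^2\cdot\mathbb 1\{x_t\in\text{cap }i\}.$$
Fix a seed. By Markov's inequality, the set of $s\in(1-\delta,1)$ on which the learner succeeds has measure at most
$$\frac{2\rho_T}{\mu}+\frac2C\sum_{t\le n}\min\{\rho_t,\delta\}^2\,\mathbb 1\{x_t\in\text{cap }i\}+\frac2C\sum_{n<t\le T}\rho_t^2 .$$
By Fubini's theorem, the expected measure is at least $3\delta/4$. The first $n$ queries are the same under all $N$ scripts, and each lies in at most one cap. Averaging over $i$ and multiplying by $C/2$ proves the theorem. ∎

### 3.2 The Decoy

**Proof of Theorem 3.2.** Define a convex, increasing, $1$-Lipschitz function $\varphi$ on $[-1,1]$ by
$$\varphi(-1)=0,\qquad\varphi'(h)=\min\{1,\ n^{h-1/2}\}.$$
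Integrating $\varphi''\le(\ln n)\varphi'$ from $-1$ gives
$$\varphi'(h)\le1/n+(\ln n)\,\varphi(h).\tag{3}$$

Let $\mu=1/n$. In the first $n$ rounds the script reports $\varphi'(h_t)v$, the true gradient of the decoy $x\mapsto\varphi(h(x))$. By the regret assumption, the event $\mathcal E=\{\sum_{t\le n}\varphi(h_t)\le R\}$ has probability at least $3/4$.

Take $s\in(1/2,1)$. Then $(h-s)_+\le\varphi'(h)$, because $\varphi'(h)=1$ whenever $h>s$. On $\mathcal E$, inequalities (2) and (3) give
$$\sum_{t\le n}e_t(s)\ \le\ 2+3\sum_{t\le n}\varphi'(h_t)\ \le\ 5+3R\ln n\ \le\ C/2 .$$

For each such $s$, with probability at least $1/2$, the event $\mathcal E$ holds and the learner succeeds against $(f_s,\mathcal O_s)$. In that case Lemma 3.3 and (2) imply
$$|h_T-s|\le n\rho_T\qquad\text{or}\qquad\sum_{n<t\le T}o_t(s)>C/4 .$$
For a fixed seed, the values of $s$ that satisfy this have measure at most $2n\rho_T+\frac2C\sum_{n<t\le T}\rho_t^2$. By Fubini's theorem, their expected measure is at least $\frac12\cdot\frac12$. ∎

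### 3.3 Implications

**Proof of the lower bounds in Theorem 1.1.** Let $\rho_t=A\bar C^at^{-b}$ for $t\le T$, where $1\le A\le T^{o(1)}$, and let $T\to\infty$.

*The condition $a\ge b$.* With $C=2T$, the oracle can report $0$ for $T$ rounds for either of $f=h$ and $f=-h$. The two errors of $x_T$ sum to $2$. For one of the two functions the error is therefore at least $1$ with probability at least $1/2$. So $\rho_T\ge1$, which gives $a\ge b$.

*The condition $b\le b_d$.* Suppose $b>b_d$, and take $C=1$. Since $b>1/2$, comparison with an integral gives $\sum_t\min\{\rho_t,\delta\}^2=O(A^{1/b}\delta^{2-1/b})$. Dividing the inequality of Theorem 3.1 by $\delta$ yields
$$1=O\Big(A^{1/b}\delta^{(d+1)/2-1/b}+A^2n^{1-2b}/\delta+AnT^{-b}/\delta\Big).$$
The exponent $(d+1)/2-1/b$ is positive. Take $n=\lceil T^{1/4}\rceil$ and $\delta=T^{-\gamma}$ for a small constant $\gamma>0$. All three terms tend to $0$, a contradiction.

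*The condition $2a(1-b)\ge b$ for unknown $C$.* For $b\le1/2$ it follows from $a\ge b$. Let $1/2<b<1$, and put $n=\lceil T^\gamma\rceil$. The guarantee at budget $0$ gives $R=An^{1-b}/(1-b)$, so Theorem 3.2 applies with $C=n^{1-b+o(1)}$. For a small constant $\gamma>0$ we have $n\rho_T\to0$. Therefore
$$\Omega(1)\ \le\ \frac1C\sum_{n<t\le T}\rho_t^2\ \le\ n^{(2a-1)(1-b)+1-2b+o(1)}\ =\ n^{2a(1-b)-b+o(1)},$$
which proves the condition. Finally, if a pair with $b\ge1$ were attainable, so would be $(a,b')$ for every $b'<1$. This violates the condition when $b'$ is close to $1$. ∎

**Corollary 3.4.** *If $d\ge3$ and an algorithm meets $(\rho_t)_{t\ge1}$ at some budget $C>0$, then $\sum_t\rho_t^2=\infty$.*

**Proof.** We may assume $C\le1$. Suppose the series converges. In Theorem 3.1, let $T\to\infty$ and then $n\to\infty$. This gives $\sum_t\min\{\rho_t,\delta\}^2\ge3C/(8K_d)$ for every $\delta\le1/2$. By dominated convergence, the left side tends to $0$ with $\delta$. ∎

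**Corollary 3.5.** *If one algorithm meets $\rho_t=A(C)/t$ at every budget $C$, then $A(C)\ge e^{\Omega(\sqrt C)}$ as $C\to\infty$. The implied constant depends only on $A(0)$.*

**Proof.** Here $R=A(0)(1+\ln n)$, so Theorem 3.2 applies with some $n=e^{\Omega(\sqrt C)}$. Letting $T\to\infty$ gives $A(C)^2\ge Cn/8$. ∎

## 4 An $\tilde O(\sqrt{\bar C/t})$ Algorithm in Every Dimension

We now attain the pair $(1/2,1/2)$ with unknown $C$. Errors never exceed $2$, so this also attains every pair with $b\le1/2$ and $a\ge b$. It completes the proof of Theorem 1.1 for $d\ge3$.

**Theorem 4.1.** *There is a deterministic algorithm that does not know $C$ and satisfies $\Delta(x_t)=O\big(\sqrt{d\bar C/t}\,\log(2t)\big)$ for all $t$, with an absolute implied constant.*

### 4.1 First Attempt: Slowing Down Gradient Descent

A natural way to obey the speed limit is to keep every query close to a running average. Fix an integer $Q\ge1$, and let $u_t$ be the iterates of online gradient descent on the reports. Batch $i=1,2,\dots$ lasts $Qi$ rounds and queries
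$$x_t=(1-\alpha_i)c_{i-1}+\alpha_iu_t,\qquad\alpha_i=2/(i+1).$$
Here $c_0=0$, and $c_i$ is the mean of the queries of batch $i$.

**Proposition 4.2.** *This method satisfies $\Delta(x_t)=O\big((Q+C)/\sqrt{Qt}\big)$, with an absolute implied constant.*

The proof is in the Appendix. With known $C$, the choice $Q=\lceil\bar C\rceil$ gives $O(\sqrt{\bar C/t})$ in every dimension, using $O(d)$ operations per round. With unknown $C$, the choice $Q=1$ gives only $O(\bar C/\sqrt t)$. To do better we need a way of moving that is safe for all budgets at once.

### 4.2 Probing a Point

A probe walks from a good point $c$ toward a target $x$. It advances only when the report says that the way ahead is nearly level or downhill.

> **Algorithm 1: Probe$(c,x)$**, with an integer $k\ge2$ and a threshold $\theta\in(0,1]$.
>
> Let $U=\lceil\ln(2/\theta)\rceil+1$ and $z_i=x+(1-1/k)^i(c-x)$. Start at $i=0$ and repeat:
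>
> 1. Query $z_i$. The report $g$ is *flat* if $\langle g,x-z_i\rangle\le2\theta$, and *steep* otherwise. If it is flat, increase $i$ by one.
> 2. If there have been $k$ steep reports, **reject**. Return the mean $Z$ of their query points and the mean $G$ of these reports.
> 3. If $i=kU$, **accept**. Query $x$ for $k$ rounds, and return $Z=x$ and the mean $G$ of these reports.

A probe lasts between $k$ and $k(U+2)$ rounds, and all its queries lie on the segment $[c,x]$.

**Lemma 4.3.** *Against any $C$-corrupted oracle, a probe has the following properties.*

*(a) For all $y\in\mathsf B$, $\ f(y)\ge f(Z)+\langle G,y-x\rangle-C/k$. On rejection, $2\theta$ may be added to the right side, and $\langle G,x-c\rangle>0$.*

*(b) On acceptance, $\Delta(x)\le\Delta(c)+31U\theta+C/k$.*

*(c) Every query has error at most $\Delta(c)+31U\theta+4\sqrt{\bar C\Delta(x)/k}$.*

**Proof.** (a) On acceptance, average (1) over the last $k$ rounds. A steep report at $z$ gives $f(y)\ge f(z)+\langle g,y-x\rangle+2\theta-e_t$ and $\langle g,x-c\rangle>0$. On rejection, average these inequalities and use convexity.

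(b) Let $e(i)$ be the corruption of the flat report at $z_i$. For $0\le i-i'\le2k$,
$$z_i-z_{i'}=\big((1-1/k)^{i'-i}-1\big)(x-z_i),$$
and the coefficient lies in $[0,15]$. So (1) gives
$$f(z_i)\le f(z_{i'})+30\theta+e(i).$$

Split the indices $0,\dots,kU-1$ into $U$ blocks of length $k$. In each block that has been fully passed, mark an index with the least $e(i)$. The marked corruptions sum to at most $C/k$. Chaining the last inequality from $z_0=c$ through the marked indices of earlier blocks shows that every passed index $i$ satisfies
$$\Delta(z_i)\le\Delta(c)+30U\theta+C/k+e(i).\tag{4}$$
The term $e(i)$ can be dropped if $i$ is itself marked. On acceptance, the marked point of the last block is within $2e^{-(U-1)}\le\theta$ of $x$. This proves (b).

(c) Let $V=\Delta(x)$ and $\sigma=\sqrt{\bar CV/k}$. If $V\le\bar C/k$, convexity bounds every error by $\Delta(c)+V\le\Delta(c)+\sigma$.

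Otherwise $C/k\le\sigma$, so (b) covers the final queries at $x$. For the other queries, $z_{i+1}=(1-1/k)z_i+x/k$ implies $\Delta(z_{i+1})\le\Delta(z_i)+V/k$. Let $J=\lceil\bar C/\sigma\rceil$. Since $V\le2\le k$, we have $V/k\le\sigma$, and hence $JV/k\le2\sigma$.

If $i<J$, this gives $\Delta(z_i)\le\Delta(c)+2\sigma$. If $i\ge J$, one of the $J$ indices before $i$ has corruption at most $C/J\le\sigma$. Apply (4) to that index and add $2\sigma$. ∎

### 4.3 Improving the Starting Point

**Lemma 4.4.** *There is a procedure $\mathrm{Center}(k)$ that makes $O(d\log k)$ probes from $c$ with parameter $k$, and returns a point $c'$ with $\Delta(c')\le\bar C/k$.*

**Proof.** Run the centroid cuts of Lemma 2.2 with $\lambda=1/(2k)$. At step $i$, probe $w_i$ to obtain $(Z_i,G_i)$, and cut with normal $G_i$. If some $G_i=0$, return $Z_i$, which suffices by Lemma 4.3(a).

Otherwise Lemma 2.2 gives $\min_i\langle G_i,w_i-y\rangle\le1/k$ for every $y\in\mathsf B$. By the minimax theorem there is a probability vector $\pi$, determined by the observed data, with $\sum_i\pi_i\langle G_i,w_i-y\rangle\le1/k$ for every $y\in\mathsf B$. Return $c'=\sum_i\pi_iZ_i$. Lemma 4.3(a) at $y=x^\star$ gives $\Delta(c')\le1/k+C/k$. ∎

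**Proof of Theorem 4.1.** Start at $c=0$. For $k=2,4,8,\dots$, run $\mathrm{Center}(k)$ with $\theta=1/k$ and replace $c$ by its output.

By Lemmas 4.3(c) and 4.4, the errors in stage $k$ are $O\big(\bar C/k+(\log k)/k+\sqrt{\bar C/k}\big)$. They are also at most $2$, so they are $O(\sqrt{\bar C/k})$. A round $t$ of this stage satisfies $k/2\le t\le O(dk\log^2k)$. Hence $1/k=O(d\log^2(2t)/t)$. ∎

## 5 Optimal Algorithms in Dimensions One and Two

The next theorem supplies the remaining upper bounds of Theorem 1.1.

**Theorem 5.1.** *Let $d\in\{1,2\}$, and consider Algorithm 2 with parameters $b$ and $M$.*

1. *With $b=b_d$ and $M=4\bar C$, it satisfies $\Delta(x_t)=\tilde O((\bar C/t)^{b_d})$.*
2. *With $1/2<b\le b_d$, $b<1$ and $M=4$, it satisfies $\Delta(x_t)=\tilde O(\bar C^at^{-b})$ for every $C$, where $a=b/(2-2b)$.*

By Lemma 4.3(c), a probe is safer when its target already has small error. We therefore keep a set $S$ of good points that nearly contains a sublevel set of $f$, and we probe only near $S$.

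### 5.1 Fences and Hulls

A *fence* is a closed convex set containing $c$. To probe $x$ within a fence, let $x'$ be the last point of $[c,x]$ in the fence, and run $\mathrm{Probe}(c,x')$. If it accepts and $x'\ne x$, we **abort**. Otherwise we return its answer as the answer for $x$.

Unless we abort, parts (a) and (b) of Lemma 4.3 hold for $x$. Indeed, acceptance means $x'=x$, and rejection gives $\langle G,x-x'\rangle\ge0$. Lemma 4.4 and the next lemma use only (a) and (b). They therefore remain valid for fenced probes when no abort occurs.

**Lemma 5.2.** *For $D\in[\theta/4,1]$, there is a procedure $\mathrm{Hull}(D,k)$ that makes $O(D^{-(d-1)/2}\log(2/\theta))$ probes from $c$ with parameter $k$, and returns a polytope $H\subseteq\mathsf B$ such that:*

*(a) $\max_H\Delta\le\Delta(c)+31U\theta+C/k$;*

*(b) if $C/k\le\theta/2$, then every $y$ with $\Delta(y)\le\theta$ is within distance $D$ of $H$.*

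**Proof.** Take a $\sqrt D$-net of size $O(D^{-(d-1)/2})$ on the sphere of radius $2$. For each net point $p$, run the centroid cuts of Lemma 2.2 with $\lambda=\theta/48$. Probe each centroid $w$, and cut with normal $G$ on rejection and with normal $w-p$ on acceptance. Let $H$ be the convex hull of $c$ and all accepted points. Lemma 4.3(b) gives (a).

For (b), fix $y$ and $p$. By Lemma 2.2, some $y'$ within $2\lambda$ of $y$ violates a cut. At a rejection, Lemma 4.3(a) gives
$$\langle G,y'-w\rangle\le\Delta(y')-2\theta+C/k<0.$$
So the violated cut was made at an accepted point $w\in H$, and $\langle w-p,y'-w\rangle>0$. It follows that
$$\|w-p\|^2\le\|y'-p\|^2\le\|y-p\|^2+12\lambda\le\|y-p\|^2+D.\tag{5}$$

Suppose $y$ is at distance $\eta>0$ from $H$. Choose a unit vector $u$ with $\langle w-y,u\rangle\le-\eta$ for all $w\in H$. The ray from $y$ in direction $u$ meets the sphere at $y+\xi u$ with $\xi\ge1$. Apply (5) to a net point $p$ within $\sqrt D$ of this point:
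$$D\ \ge\ \|w-y\|^2-2\langle w-y,p-y\rangle\ \ge\ \|w-y\|^2+2\eta-2\sqrt D\,\|w-y\|\ \ge\ 2\eta-D.$$
Thus $\eta\le D$. ∎

### 5.2 The Fenced Probing Algorithm

The algorithm runs in epochs $j$ and builds hulls at several levels $\ell$. Its parameters are
$$\theta_j=(j!)^{-2},\qquad m_j=M\theta_j^{-1/b},\qquad L_j=\lceil\log_4(1/\theta_j)\rceil,\qquad D_\ell=4^{-\ell},\qquad\omega_\ell=D_\ell^{(d-1)/2}.$$
Thus $\omega_\ell=1$ for $d=1$, and $\omega_\ell=2^{-\ell}$ for $d=2$. Let $U_j=O(j\log j)$ be the value of $U$ for the threshold $\theta_j$. Fix a constant $j_0$ such that $31U_j/j^2+1/j\le1/2$ for all $j\ge j_0$.

> **Algorithm 2: Fenced Probing.**
>
> Set $c=0$ and $S=\mathsf B$. In epoch $j=j_0,j_0+1,\dots$, let $k_\ell=\lceil m_j\omega_\ell\rceil$ and do the following.
>
> 1. Make attempts $r=L_{j-1},L_{j-1}-1,\dots,0$ until one finishes without an abort. In attempt $r$, every probe starts at $c$, has threshold $\theta_j$, and is fenced by $S+2D_r\mathsf B$. The attempt computes
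> $$c'=\mathrm{Center}(k_0),\qquad H_\ell=\mathrm{Hull}(D_\ell,k_\ell)\quad(0\le\ell\le\ell^*),$$
> where $\ell^*$ is the largest $\ell\le L_j$ with $\omega_\ell\ge\omega_r/(2j^2)$.
> 2. Set $S_0=\mathrm{conv}(H_0\cup\{c'\})$. For $1\le\ell\le\ell^*$, set
> $$S_\ell=\mathrm{conv}\Big(S_{\ell-1}\cup\big(H_\ell\cap(S_{\ell-1}+2D_{\ell-1}\mathsf B)\big)\Big).$$
> 3. Replace $(c,S)$ by $(c',S_{\ell^*})$.

The algorithm is well defined. We always have $c\in S$, and $k_\ell\ge2$ for $\ell\le L_j$. Attempt $0$ cannot abort, because its fence contains $\mathsf B$.

Fine hulls rest on fewer queries per vertex and are easier to corrupt. For this reason, step 2 lets them extend the coarser hulls only slightly.

For the analysis, call level $\ell$ *reliable in epoch $j$* if $\bar C\le\theta_jm_j\omega_\ell/2$. Let $q_j$ be the largest reliable level in $\{0,\dots,L_j\}$, or $-1$ if there is none.

**Lemma 5.3 (Coverage).** *Every attempt made in epoch $j$ has $r\ge q_{j-1}$. If $q_j\ge0$, then at the end of epoch $j$ every $y$ with $\Delta(y)\le\theta_j$ is within distance $D_{q_j}$ of $S$.*

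**Proof.** We use induction on $j$.

*Attempts.* In epoch $j_0$ we have $S=\mathsf B$, so the first attempt finishes. For $j>j_0$, it suffices to show that attempt $r=q_{j-1}$ cannot abort when $q_{j-1}\ge0$.

Lemma 4.4 and reliability give $\Delta(c)\le\bar C/m_{j-1}\le\theta_{j-1}/2$. Every parameter $k_\ell$ used in this attempt satisfies
$$\frac C{k_\ell}\le\frac{\theta_{j-1}}2\cdot\frac{m_{j-1}\,\omega_r}{m_j\,\omega_\ell}\le\frac{\theta_{j-1}}j .$$
Here the middle ratio is at most $j^{-2}$ for $d=1$. For $d=2$ it is at most $j^{-3}\cdot2j^2$, because $b\le2/3$.

By Lemma 4.3(b) and the choice of $j_0$, every accepted endpoint $x'$ has $\Delta(x')\le\theta_{j-1}$. By induction, $x'$ is within $D_r$ of $S$. An abort would require it to be at distance $2D_r$, so none occurs.

*Levels.* We claim that the final attempt has $\ell^*\ge q_j$. For $d=1$ we have $\ell^*=L_j$. For $d=2$, since $r\ge q_{j-1}$, it suffices to show that $2^{q_j-q_{j-1}}\le2j^2$ when $q_j\ge0$.

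If $q_{j-1}=L_{j-1}$, this follows from $2^{L_j-L_{j-1}}\le2j$. Otherwise level $q_{j-1}+1$ is unreliable in epoch $j-1$. Since $b\ge1/2$,
$$2^{q_j}\le\frac{\theta_jm_j}{2\bar C}\le j^2\cdot\frac{\theta_{j-1}m_{j-1}}{2\bar C}<j^2\,2^{q_{j-1}+1}.$$

*Coverage.* Let $\Delta(y)\le\theta_j$. For each $\ell\le q_j$, Lemma 5.2(b) gives a point of $H_\ell$ within $D_\ell$ of $y$. For $\ell=0$ this point lies in $S_0$. For $\ell\ge1$, by induction on $\ell$, it is within $D_\ell+D_{\ell-1}\le2D_{\ell-1}$ of $S_{\ell-1}$, and so lies in $S_\ell$. Finally, $S_{q_j}\subseteq S_{\ell^*}$. ∎

**Lemma 5.4 (Safety).** *At the end of an epoch $j>j_0$,*
$$\max_S\Delta\le j^{O(1)}\big(\theta_j+(\bar C/m_j)^{b_d}\big).$$

**Proof.** We may assume $\bar C\le m_j$, since errors are at most $2$. The probes of this epoch start from a point with error at most $\bar C/m_{j-1}$.

Step 2 gives $S_\ell\subseteq S_{\ell-1}+2D_{\ell-1}\mathsf B$. Hence $S_{\ell^*}\subseteq S_\ell+3D_\ell\mathsf B$ for $\ell\le\ell^*$. Also, $S_\ell$ lies in the convex hull of $c'$ and $H_0,\dots,H_\ell$. Lemmas 4.4 and 5.2(a) therefore give
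$$\max_{S_{\ell^*}}\Delta\le\frac{\bar C}{m_{j-1}}+31U_j\theta_j+\frac{\bar C}{m_j\omega_\ell}+3D_\ell .$$
The same bound holds for $\ell>\ell^*$, because every hull used then has a parameter of at least $m_j\omega_\ell$.

Choose $\ell\ge0$ with $D_\ell$ within a factor $4$ of $(\bar C/m_j)^{2/(d+1)}$. The last two terms are then $O((\bar C/m_j)^{b_d})$. The first term is $j^{2/b}\,\bar C/m_j$. ∎

**Proof of Theorem 5.1.** Epoch $j$ lasts between $m_j$ and $j^{O(1)}m_j$ rounds. The first two epochs last $O(M)$ rounds, during which both claims are trivial.

Fix a round $t$ in a later epoch $j$, and write $m=m_j$ and $\theta=\theta_j$. Then $j=O(\log t)$. Up to powers of $\log t$, the numbers $t$, $m$ and $m_{j-1}$ agree, and so do $\theta$ and $\theta_{j-1}$. We may assume $\bar C\le m$. Otherwise both claims are again trivial, because $a\ge b$.

Let $E$ be the largest error on $S$ at the start of the epoch. Lemma 5.4 and $b\le b_d$ give
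$$E=\tilde O\big(\theta+(\bar C/m)^b\big).$$
In both parts of the theorem, $E+\theta$ is within the claimed bound.

Suppose round $t$ belongs to attempt $r$. Its probe has an endpoint $x'$ with $\Delta(x')\le E+2D_r$. If $r=L_{j-1}$ or $D_r\le E$, convexity gives $\Delta(x_t)\le E+2D_r=\tilde O(E+\theta)$, as required.

*Part 1.* For every $j$ and every $\ell\le L_j$,
$$\theta_jm_j\omega_\ell/2=2\bar C\,(D_\ell/\theta_j)^{(d-1)/2}\ge\bar C.$$
So all levels are reliable. By Lemma 5.3, only attempt $r=L_{j-1}$ is made, and that case was handled above.

*Part 2.* It remains to treat $r<L_{j-1}$ and $D_r>E$. Put $\kappa=\bar C/(\theta m)$. We have $\Delta(x')\le3D_r$, and the probe has $k\ge m\omega_r/(2j^2)$. Lemma 4.3(c) gives
$$\Delta(x_t)=\tilde O\Big(E+\theta+\sqrt{\theta\kappa\,D_r/\omega_r}\Big).\tag{6}$$
By Lemma 5.3, level $r+1$ is unreliable in epoch $j-1$. Hence $\omega_r=\tilde O(\kappa)$.

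- For $d=1$, this says $1=\tilde O(\kappa)$. Since $D_r\le1$ and $a\ge1/2$, the square root in (6) is $\tilde O(\sqrt\theta\,\kappa^a)$.
- For $d=2$, we have $D_r/\omega_r=\omega_r=\tilde O(\min\{1,\kappa\})$. The square root is $\tilde O(\sqrt\theta\min\{\sqrt\kappa,\kappa\})$. Since $1/2\le a\le1$, this is again $\tilde O(\sqrt\theta\,\kappa^a)$.

Finally, $\theta=\Theta(m^{-b})$ and $a(1-b)=b/2$, so
$$\sqrt\theta\,\kappa^a=\Theta\big(\bar C^am^{-b/2-a(1-b)}\big)=\Theta\big(\bar C^am^{-b}\big).\qquad∎$$

## 6 Discussion

We determined which polynomial last-iterate rates are possible in CRoCO, in every dimension and with or without knowledge of the corruption. The $\bar C/t$ best-iterate rate of Paes Leme et al. (2022) extends to the last iterate only on the line, and only when $C$ is known. Among bounds that are powers of $\bar C/t$, an algorithm that does not know $C$ can achieve the square root and nothing better.

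Several questions remain open. We have not determined the lower-order factors, or whether $e^{O(\sqrt C)}/t$ is achievable on the line. Theorem 4.1 loses a factor $\sqrt d$ that Proposition 4.2 avoids when $C$ is known, and we do not know whether this loss is necessary. Our centroid-based algorithms are analyzed only in terms of queries, not running time. Finally, our lower bounds concern guarantees that hold in all rounds at once. A bound on the expected error of each round is a weaker requirement and may admit faster rates.

## Appendix

**Proof of Proposition 4.2.** Projected online gradient descent on $\mathsf B$, with step sizes $2/\sqrt t$ and inputs $\|g_t\|\le1$, satisfies $\sum_{t\le n}\langle g_t,u_t-x^\star\rangle\le3\sqrt n$ for every $n$ (Hazan 2016, Theorem 3.1).

Batch $i$ ends at round $T_i=Qi(i+1)/2$, and $\alpha_i=Qi/T_i$. For a round $t$ of this batch, apply (1) at $y=(1-\alpha_i)c_{i-1}+\alpha_ix^\star$ and use convexity:
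$$\Delta(x_t)\le(1-\alpha_i)\Delta(c_{i-1})+\alpha_i\langle g_t,u_t-x^\star\rangle+e_t .$$
Sum over the batch, divide by $\alpha_i$, and use Jensen's inequality:
$$T_i\Delta(c_i)\le T_{i-1}\Delta(c_{i-1})+\sum_{T_{i-1}<t\le T_i}\Big(\langle g_t,u_t-x^\star\rangle+\frac{e_t}{\alpha_i}\Big).$$
Since $\alpha_i$ is decreasing, telescoping gives $\Delta(c_i)\le3/\sqrt{T_i}+C/(Qi)$.

A query of batch $i+1$ is within $2\alpha_{i+1}$ of $c_i$, so its error is $O((1+C/Q)/i)$. Its round satisfies $t\le T_{i+1}$, which gives $1/i=O(\sqrt{Q/t})$. In the first batch $t\le Q$, and the bound is trivial. ∎
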